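\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Mediated probabilities of causation with many mediators:\\ a complete identification criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rubinstein, Cuellar and Malinsky identified the probabilities that an adverse outcome was caused directly or through one binary mediator, assuming monotonicity and cross-world ignorability. We allow any number of causally ordered mediators and any set of pathways, and determine exactly when the corresponding probability is identified. For binary mediators, it is identified if and only if the set of pathways avoids a configuration that we call a mirror. Without a mirror, it is given by a closed formula that contains the single-mediator result. With a mirror, identification fails for almost every data distribution, and indistinguishable models can disagree by an amount arbitrarily close to one half. The criterion extends to ordinal mediators and to average path-specific effects, where it takes the place of the recanting witness criterion. We also give a doubly-robust estimator for projections of the identified quantities.
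\end{abstract}

\textbf{Keywords:} Mediation analysis, probability of causation, path-specific effects, monotonicity, lopsided sets

\section{Introduction}

Suppose that a worker exposed to a solvent develops hypertension, then kidney disease, and then dies. A court may ask whether the exposure caused the death, which is the question addressed by the probability of causation \cite{tp,ck}. It may also ask whether the exposure did so by damaging the kidneys. Rubinstein, Cuellar and Malinsky \cite{rcm} formalized the second question for one binary mediator and gave conditions that identify the answer. They left the case of several mediators open.

The worker's record shows why that case is harder. Hypertension can lead to death both through the kidneys and by other routes. To remove the effect of exposure along the first route only, we must imagine the worker's blood pressure in two worlds at once. Such a variable is called a recanting witness, and without shape restrictions it prevents identification \cite{asp,st}. Monotonicity overcomes some recanting witnesses but, as we will see, not all.

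Our main contribution is to locate the boundary exactly. For every graph, every observed record and every set of pathways, Theorem \ref{thm:main} gives a necessary and sufficient condition for identification, together with the identifying formula. The condition involves only the pathways. With $K$ binary mediators it admits doubly exponentially many sets of pathways, whereas only $2^{K+1}$ sets have no recanting witness. A second contribution carries the estimation strategy of \cite{ck,rcm} over to these quantities.

Several papers besides \cite{rcm} are closely related. Tchetgen Tchetgen and VanderWeele \cite{tv} identify natural direct effects when exposure acts monotonically on one binary confounder of the mediator, or on several that satisfy an independence condition. They need no monotonicity elsewhere. Lu et al.\ \cite{lu} identify posterior total and direct effects in monotone binary systems. Maiti, Plecko and Bareinboim \cite{mpb} give an algorithm that uses monotonicity to identify many counterfactual queries. Kawakami and Tian \cite{kt1,kt2} decompose probabilities of causation with one or two mediators, under monotonicity in the error terms. Most recently, Zhou and Sun \cite{zs} derive sharp bounds on total, direct and indirect attributions given a complete record, and Levis and Bonvini \cite{lb} bound path-specific effects in the presence of recanting witnesses. To our knowledge, none of these works characterizes the sets of pathways that monotonicity identifies. Our proof obtains such a characterization by connecting the problem to Lawrence's lopsided sets \cite{law}.

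Section \ref{sec:bg} recalls the single-mediator result. Section \ref{sec:id} defines the estimands and states the criterion. Section \ref{sec:est} treats estimation, Section \ref{sec:num} works through an example, and Section \ref{sec:con} discusses limitations. Extensions and proofs are in the appendices.

\section{Background}\label{sec:bg}

Let $A$, $M$ and $Y$ be a binary exposure, mediator and outcome, and let $X$ be baseline covariates. Conditionally on $M(1)=1$, $Y(1)=1$ and $X=x$, define three probabilities:
\begin{itemize}
\item $\delta(x)$, the probability that $Y(0)=0$ (total);
\item $\psi(x)$, the probability that $Y(0)=0$ and $Y(1,M(0))=0$ (indirect);
\item $\zeta(x)=\delta(x)-\psi(x)$ (direct).
\end{itemize}
Write $\mu_{am}=P(Y=1\mid A=a,M=m,x)$ and $\gamma_a=P(M=1\mid A=a,x)$.

\begin{proposition}[Theorem 1 of \cite{rcm}]\label{prop:rcm}
Assume consistency and positivity. Assume that $A$, $\{M(a)\}_a$ and $\{Y(a,m)\}_{a,m}$ are mutually independent given $X$. Assume also that $M(1)\ge M(0)$, $Y(1,1)\ge Y(1,0)\ge Y(0,0)$ and $Y(1,1)\ge Y(0,1)$. Then
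\[
\psi(x)=\Big(1-\frac{\mu_{10}}{\mu_{11}}\Big)\Big(1-\frac{\gamma_0}{\gamma_1}\Big),\qquad
\delta(x)=1-\frac{\mu_{00}}{\mu_{11}}-\frac{\mu_{01}-\mu_{00}}{\mu_{11}}\,\frac{\gamma_0}{\gamma_1}.
\]
\end{proposition}

\section{Probabilities of causation along sets of pathways}\label{sec:id}

Now let there be $K$ mediators $M=(M_1,\dots,M_K)$, which are binary except in Appendix \ref{app:add}. Put $V_0=A$, $V_j=M_j$ and $V_{K+1}=Y$. We observe $O=(X,V)$.

A known graph $\G$ on $\{0,\dots,K+1\}$, with edges pointing from lower to higher indices, gives the parents $\pa(j)$ of each variable. It may be complete, in which case only the causal order is assumed. The covariates may affect every variable. For $j\ge1$, let $f_j(z)$ be the potential value of $V_j$ when its parents are set to $z$. We call the random function $f_j$ the \emph{mechanism} of $V_j$.

\subsection{Estimands}

A \emph{pathway} is a directed path from $A$ to $Y$. Given a set $\Pi$ of pathways, let $Y^\Pi$ be the outcome when exposure is withdrawn along the pathways in $\Pi$ and retained along all others. This is the usual nested counterfactual \cite{asp,st}. To define it, let $q$ be a directed path from a node $j$ to $Y$, and let $(i,q)$ be its extension by the edge $i\to j$. Set
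\begin{equation}\label{eq:rec}
W(q)=\begin{cases}\one(q\notin\Pi),& j=0,\\ f_j\big(\{W(i,q)\}_{i\in\pa(j)}\big),& j\ge1.\end{cases}
\end{equation}
Then $Y^\Pi$ is the value of $W$ at the path consisting of $Y$ alone.

Fix a record $m\in\{0,1\}^K$. Let $v=(1,m,1)$ and $E_m=\{M(1)=m,\ Y(1)=1\}$. The \emph{probability of causation via $\Pi$} is
\[
\psi_\Pi(m,x)=P(Y^\Pi=0\mid E_m,\ X=x).
\]
Under the assumptions below, we may equivalently condition on the observed event $\{A=1,M=m,Y=1,X=x\}$. Taking all pathways gives the total probability $\delta(m,x)$. For $K=1$ and $m=1$, taking the single pathway $A\to M\to Y$ gives $\psi(x)$.

\subsection{Mirrors}

Call a node $j$ \emph{active} if $v_j>0$, and a path active if all its nodes are. Let $\G_m$ be the union of the active pathways. If there are none, then $\psi_\Pi=0$ by the proof of Lemma \ref{lem:red}, so we assume there is at least one. Let $N$ be the set of nodes of $\G_m$ other than $A$, and let $P_j$ be the set of parents of $j$ in $\G_m$.

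A \emph{switchboard} assigns to each $j\in N$ a set $D_j\subseteq P_j$ of one or two parents. A \emph{setting} $s$ picks one parent $s_j\in D_j$ at each node. Following the chosen parents backwards from $Y$ traces a pathway $\rho(s)$. The \emph{opposite} setting $\bar s$ picks the other parent at every node that has two.

\begin{definition}[Mirror]
A switchboard is a mirror for $\Pi$ if
\[
\rho(s)\in\Pi\iff\rho(\bar s)\in\Pi\qquad\text{for every setting }s,
\]
although some settings trace a pathway in $\Pi$ and some do not.
\end{definition}

Thus a mirror is a collection of switches that matter for membership in $\Pi$, but whose simultaneous reversal never does. Section \ref{sec:int} gives examples.

\subsection{Identification}

We make the following assumptions for all $j\ge1$.

\begin{assumption}[Consistency]\label{a:con} $V_j=f_j(V_{\pa(j)})$.\end{assumption}
\begin{assumption}[Monotonicity]\label{a:mon} $f_j(z)\le f_j(z')$ whenever $z\le z'$ coordinatewise.\end{assumption}
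\begin{assumption}[Exposure ignorability] $A\perp(f_1,\dots,f_{K+1})\mid X$.\end{assumption}
\begin{assumption}[Cross-world ignorability] $f_1,\dots,f_{K+1}$ are mutually independent given $X$.\end{assumption}
\begin{assumption}[Positivity]\label{a:pos} For some $\epsilon>0$ and all $a,m'$, almost surely $P(A=a,M=m'\mid X)\ge\epsilon$ and $P(Y=1\mid A=1,M=m,X)\ge\epsilon$.\end{assumption}

Proposition \ref{prop:rcm} allows the mediator to be protective among the unexposed. To cover this, we say that \emph{weak monotonicity} holds if, at nodes that have $A$ as a parent, Assumption \ref{a:mon} is required only when $z'_0=1$. For $K=1$, our assumptions with weak monotonicity are exactly those of Proposition \ref{prop:rcm}.

We say that $\Pi$ is \emph{closed under detours} if replacing the first edge $A\to j$ of a pathway in $\Pi$ by any path from $A$ to $j$ gives a pathway in $\Pi$. Only paths in $\G_m$ are considered here.

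For $j\in N$ and $T\subseteq P_j$, let $v^{j,T}$ be the vector $v_{\pa(j)}$ with the parents in $P_j\setminus T$ reset to $0$. Define the observed data quantities
\begin{align*}
\mu_j(T,x)&=P(V_j=1\mid V_{\pa(j)}=v^{j,T},X=x),\\
c_j(T,x)&=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\frac{\mu_j(U,x)}{\mu_j(P_j,x)}.
\end{align*}
For $\mathbf T=(T_j)_{j\in N}$ with $T_j\subseteq P_j$, let $\G[\mathbf T]$ be the graph in which node $j$ has parents $T_j$.

\begin{theorem}[Identification]\label{thm:main}
Under Assumptions \ref{a:con}--\ref{a:pos}, $\psi_\Pi(m,x)$ is identified if and only if $\G_m$ contains no mirror for $\Pi$. More precisely:
\begin{enumerate}
\item[(a)] If there is no mirror, then
\begin{equation}\label{eq:main}
\psi_\Pi(m,x)=\sum_{\mathbf T}\one\{\G[\mathbf T]\text{ contains a pathway of }\Pi\}\prod_{j\in N}c_j(T_j,x).
\end{equation}
\item[(b)] If there is no mirror and $\Pi$ is closed under detours, then \eqref{eq:main} holds with weak monotonicity in place of Assumption \ref{a:mon}.
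\item[(c)] If there is a mirror, then for every $\kappa>0$ there are two models with the same law of $O$ whose values of $\psi_\Pi$ differ by more than $1/2-\kappa$. Moreover, for Lebesgue-almost every table $\theta=\{P(V_j=1\mid V_{\pa(j)}=z,x)\}_{j,z}$ that is nondecreasing in $z$, there are two models with table $\theta$ and different values of $\psi_\Pi$.
\end{enumerate}
\end{theorem}

The coefficient $c_j(T,x)$ is the additive interaction among the parents in $T$, expressed as a fraction of the factual risk of $V_j$. These coefficients sum to one over $T$. When they are nonnegative, \eqref{eq:main} has a simple reading. Each event in the record independently draws a set of parents that it required, and $\psi_\Pi$ is the chance that these requirements link the outcome to the exposure along some pathway of $\Pi$. The formula remains valid when some coefficients are negative.

\begin{remark}
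Let $K=1$ and $m=1$. There is only one switch, so there is no mirror. The sets defining $\psi$ and $\delta$ are closed under detours. We have $c_1(\{0\})=1-\gamma_0/\gamma_1$ and $\sum_{T\ni1}c_2(T)=1-\mu_{10}/\mu_{11}$, and their product is $\psi(x)$. The graphs containing no pathway have total weight $\mu_{00}/\mu_{11}+(\mu_{01}-\mu_{00})\gamma_0/(\mu_{11}\gamma_1)$, which is $1-\delta(x)$. Hence part (b) contains Proposition \ref{prop:rcm}.
\end{remark}

\begin{remark}
Models with the same table $\theta$ also agree in every experiment that fixes the exposure, with or without some mediators, at constant values. Such experiments therefore cannot repair the failure in part (c).
\end{remark}

\subsection{Sets of pathways without mirrors}

The criterion can often be checked by hand. Two distinct paths $p,p'$ from $A$ to $j$ form a \emph{bubble} if they share an initial segment, possibly just $A$, and then have no common node until $j$. We say that $p'$ \emph{dominates} $p$ if $pq\in\Pi$ implies $p'q\in\Pi$ for every continuation $q$ from $j$ to $Y$.

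\begin{proposition}\label{prop:bub}
If one path dominates the other in every bubble of $\G_m$, then there is no mirror for $\Pi$.
\end{proposition}

Give each edge a real weight, and let $w(\rho)$ be the total weight of a path $\rho$. For the sets $\Pi_{\ge t}=\{\rho:w(\rho)\ge t\}$ and $\Pi_{>t}=\{\rho:w(\rho)>t\}$, the heavier path of a bubble dominates. All such sets are therefore identified. They include the pathways of at least a given length, and the pathways through at least one of a given set of mediators. In particular, the probability of indirect causation through $M_j$ is identified however many binary exposure-induced confounders there are, even if they affect one another.

\begin{corollary}[Decomposition over all pathways]\label{cor:dec}
Suppose that Assumptions \ref{a:con}--\ref{a:pos} hold and that the pathways of $\G_m$ have distinct weights. Define
\[
\psi^w_\rho(m,x)=P\big(Y^{\Pi_{\ge w(\rho)}}=0,\ Y^{\Pi_{>w(\rho)}}=1\mid E_m,X=x\big).
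\]
These probabilities sum to $\delta(m,x)$, and
\[
\psi^w_\rho(m,x)=\sum_{\mathbf T}\one\{\rho\text{ is the heaviest pathway of }\G[\mathbf T]\}\prod_{j\in N}c_j(T_j,x).
\]
For the weights $w(i\to j)=2^j$, weak monotonicity suffices.
\end{corollary}

If the weights are transmission delays, then $\psi^w_\rho$ is the probability that the effect arriving along $\rho$ was the one that triggered the outcome. Like other path decompositions \cite{dan}, this one depends on the ordering of the pathways. For $K=1$, the weights $2^j$ give $\zeta$ and $\psi$.

\begin{remark}
Take the complete graph with $m=(1,\dots,1)$. A set has no recanting witness when membership is decided by the first edge, and there are $2^{K+1}$ such sets. By comparison, all $16$ sets are identified when $K=2$. When $K=3$, only the bubble ending at $M_2$ can violate Proposition \ref{prop:bub}. It does so for $2$ of the $16$ membership patterns of the four pathways through $M_2$, and both patterns are mirrors. So exactly $224$ of the $256$ sets are identified.

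In general at least $2^{\binom{r}{\lfloor r/2\rfloor}}$ sets are identified, where $r=\lceil K/2\rceil$. To see this, take the pathways that visit every even-numbered mediator and whose odd-numbered mediators form a member of a fixed upward-closed family. In a bubble, either one path skips an even-numbered mediator and is dominated, or the two paths differ by one odd-numbered mediator and the longer dominates. Distinct collections of subsets of size $\lfloor r/2\rfloor$ generate distinct upward-closed families, which gives the count.
\end{remark}

\subsection{Graphical intuition}\label{sec:int}

The smallest mirror needs three mediators. Let
\[
\Pi=\{A\to M_1\to M_2\to Y,\quad A\to M_2\to M_3\to Y\}.
\]
Place one switch at $M_2$, between $A$ and $M_1$, and another at $Y$, between $M_2$ and $M_3$. Of the four resulting pathways, the two in $\Pi$ come from opposite settings.

To see what goes wrong, let $M_1=A$, $M_3=M_2$ and $Y=M_2M_3$. Then $Y^\Pi=f_2(1,0)f_2(0,1)$. In one population, half of the individuals have $M_2=A$ and half have $M_2=M_1$, so that $\psi_\Pi=1$. In another, half have $M_2=A\wedge M_1$ and half have $M_2=A\vee M_1$, so that $\psi_\Pi=1/2$. Both populations have the same risk of $M_2$ at every setting of its parents.

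Larger graphs are more delicate. Take $K=5$ with the edges $k\to k+1\to k+2$ and $k\to k+2$ for $k=0,2,4$. Code a pathway by which of $M_1,M_3,M_5$ it visits.
\begin{itemize}
\item The set $\{000,111\}$ has a mirror with three switches and none with two. Longer chains of triangles give minimal mirrors of every size.
\item The set $\{000,010,110,111\}$ has no mirror, so it is identified. Yet the recursion \eqref{eq:rec} can evaluate $f_2$ at both $(1,0)$ and $(0,1)$, and monotonicity does not identify the joint law of these two responses. The condition of Proposition \ref{prop:bub} fails for this set, so that condition is not necessary.
\end{itemize}

\section{Estimation}\label{sec:est}

As in \cite{ck,rcm}, we estimate a projection. Fix $m$ and a set $\Pi$ with no mirror. Write the right side of \eqref{eq:main} as $\Psi(\mu(x))$, where $\Psi$ is a polynomial divided by $\prod_j\mu_j(P_j)$. Let $u(x)$ be a bounded vector of basis functions with $B=\mathbb E[uu^\top]$ invertible. The target is $\beta=B^{-1}\mathbb E[u(X)\psi_\Pi(m,X)]$.

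Put $e_j(T,x)=P(V_{\pa(j)}=v^{j,T}\mid X=x)$ and $\eta=(\mu,e)$, and define
\[
\varphi(O;\eta)=\Psi(\mu(X))+\sum_{j,T}\frac{\partial\Psi}{\partial\mu_j(T)}(\mu(X))\,
\frac{\one(V_{\pa(j)}=v^{j,T})}{e_j(T,X)}\,\{V_j-\mu_j(T,X)\}.
\]
From $n$ independent observations, compute $\hat\beta=(\mathbb P_n uu^\top)^{-1}\mathbb P_n[u\,\varphi(O;\hat\eta)]$.

\begin{proposition}\label{prop:est}
Suppose that Assumptions \ref{a:con}--\ref{a:pos} hold. Let $\hat\eta$ be fitted on an independent sample and take values in $[0,1]$, with $\hat e_j$ and $\hat\mu_j(P_j,\cdot)$ bounded away from zero. Suppose that, in $L_2$ norm, $\|\hat\eta-\eta\|=o_p(1)$ and
\[
\|\hat\mu-\mu\|\,(\|\hat\mu-\mu\|+\|\hat e-e\|)=o_p(n^{-1/2}).
\]
Then $\sqrt n(\hat\beta-\beta)\to^d\mathcal N(0,B^{-1}\Sigma B^{-1})$, where $\Sigma=\mathrm{Var}[u\{\varphi(O;\eta)-u^\top\beta\}]$.
\end{proposition}

\section{Numerical illustration}\label{sec:num}

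Return to the worker, with hypertension $M_1$, kidney disease $M_2$ and record $m=(1,1)$. Suppose that the risks of $M_1$, $M_2$ and $Y$ are, respectively,
\[
0.2+0.6A,\qquad 0.2+0.2A+0.4M_1,\qquad 0.1+0.1A+0.6M_1M_2.
\]
The nonzero coefficients are
\begin{gather*}
c_1(\emptyset)=\tfrac14,\quad c_1(\{0\})=\tfrac34,\qquad
c_2(\emptyset)=c_2(\{0\})=\tfrac14,\quad c_2(\{1\})=\tfrac12,\\
c_3(\emptyset)=c_3(\{0\})=\tfrac18,\quad c_3(\{1,2\})=\tfrac34.
\end{gather*}
Corollary \ref{cor:dec} with weights $2^j$ gives the following exact values.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Mediators visited & none & $M_1$ & $M_2$ & $M_1,M_2$ & Total\\
\midrule
Probability & $8/64$ & $9/64$ & $12/64$ & $18/64$ & $47/64$\\
\bottomrule
\end{tabular}
\end{center}

The exposure probably caused the death, but the probability of causation via the kidneys is $30/64$, just under one half. This last number is identified even though $M_1$ is a recanting witness for it.

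\section{Conclusion}\label{sec:con}

We have characterized the sets of pathways whose probability of causation is identified under monotonicity and cross-world ignorability. With binary mediators, mirrors are the only obstruction, and a single formula covers every identified case. Appendix \ref{app:add} gives the corresponding characterizations for ordinal mediators and for average effects.

The results have limitations. We retain cross-world ignorability, require a known causal order, and do not treat continuous mediators. When a mirror is present, we prove that identification fails but do not give the sharp bounds in closed form. Finally, both the formula and the search for mirrors can be expensive for large $K$, and we have not studied the estimator by simulation.

\begin{thebibliography}{99}
\bibitem{tp} Tian J, Pearl J. Probabilities of causation: bounds and identification. Ann Math Artif Intell. 2000;28:287--313.
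\bibitem{ck} Cuellar M, Kennedy EH. A non-parametric projection-based estimator for the probability of causation, with application to water sanitation in Kenya. J R Stat Soc A. 2020;183:1793--1818.
\bibitem{rcm} Rubinstein M, Cuellar M, Malinsky D. Mediated probabilities of causation. arXiv:2404.07397.
\bibitem{asp} Avin C, Shpitser I, Pearl J. Identifiability of path-specific effects. Proc IJCAI; 2005.
\bibitem{st} Shpitser I, Tchetgen Tchetgen E. Causal inference with a graphical hierarchy of interventions. Ann Stat. 2016;44:2433--2466.
\bibitem{tv} Tchetgen Tchetgen EJ, VanderWeele TJ. Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. Epidemiology. 2014;25:282--291.
\bibitem{lu} Lu Z, Geng Z, Li W, Zhu S, Jia J. Evaluating causes of effects by posterior effects of causes. Biometrika. 2023;110:449--465.
\bibitem{mpb} Maiti A, Plecko D, Bareinboim E. Counterfactual identification under monotonicity constraints. Proc AAAI; 2025.
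\bibitem{kt1} Kawakami Y, Tian J. Mediation analysis for probabilities of causation. Proc AAAI; 2025.
\bibitem{kt2} Kawakami Y, Tian J. Decomposition of probabilities of causation with two mediators. arXiv:2505.04983.
\bibitem{zs} Zhou L, Sun X. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.
\bibitem{lb} Levis AW, Bonvini M. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
\bibitem{law} Lawrence J. Lopsided sets and orthant-intersection by convex sets. Pacific J Math. 1983;104:155--173.
\bibitem{dan} Daniel RM, De Stavola BL, Cousens SN, Vansteelandt S. Causal mediation analysis with multiple mediators. Biometrics. 2015;71:1--14.
\bibitem{bcdk} Bandelt HJ, Chepoi V, Dress A, Koolen J. Combinatorics of lopsided sets. European J Combin. 2006;27:669--689.
\bibitem{cmw} Couceiro M, Marichal JL, Waldhauser T. Locally monotone Boolean and pseudo-Boolean functions. Discrete Appl Math. 2012;160:1651--1660.
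\bibitem{cm} Chepoi V, Maat M. Ample sets in Cartesian products. Preprint (cited from memory; no proof here depends on it).
\end{thebibliography}

\appendix

\section{Additional theoretical results}\label{app:add}

The criterion applies equally to average path-specific effects.

\begin{proposition}\label{prop:avg}
Under Assumptions \ref{a:con}--\ref{a:pos}, with positivity for every record, $\mathbb E[Y(1)-Y^\Pi]$ is identified if and only if $\G_{(1,\dots,1)}$ contains no mirror for $\Pi$.
\end{proposition}

Next, let each $M_j$ take values in $\{0,\dots,L_j\}$, keeping Assumptions \ref{a:con}--\ref{a:pos} and the definition of an active node. Let $\G_m^b$ be the union of the active pathways whose mediators are all binary.

\begin{proposition}[Ordinal mediators]\label{prop:ord}
The probability $\psi_\Pi(m,x)$ is identified if and only if
\begin{enumerate}
\item[(i)] no active pathway of $\Pi$ visits a mediator with $L_j\ge2$, and
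\item[(ii)] $\G_m^b$ contains no mirror for $\Pi$.
\end{enumerate}
It is then given by \eqref{eq:main} with $\G_m^b$ in place of $\G_m$, and is zero if $\G_m^b$ is empty. If (i) fails, two models with the same law of $O$ can give values arbitrarily close to $0$ and to $1$.
\end{proposition}

\section{Proofs}

We condition on $X=x$ throughout Section \ref{app:id}.

\subsection{Identification}\label{app:id}

The proof has three parts. We first reduce the estimand to a Boolean circuit. We then show that, without a mirror, the gates of this circuit can be applied in any order. This makes the output affine in each mechanism separately, so its mean depends only on observed risks.

\subsubsection{Reduction to the active graph}

A \emph{gate} at $j\in N$ is a Boolean function of the parents $P_j$. We identify subsets of $P_j$ with their indicator vectors. For gates $g=(g_j)_{j\in N}$, let $F(g)$ be the output of the recursion \eqref{eq:rec} run on $\G_m$. The fact that a complete record preserves independence, used in the next lemma, also appears in \cite{zs}.

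\begin{lemma}\label{lem:red}
Suppose Assumptions \ref{a:con}--\ref{a:pos} hold with weak monotonicity, and put $g_j(T)=f_j(v^{j,T})$. On $E_m$ we have $Y^\Pi=F(g)$ and $g_j(P_j)=1$. Given $E_m$, the gates $g_j$ are independent and have means $\mu_j(T)/\mu_j(P_j)$.
\end{lemma}

\begin{proof}
The event $E_m$ equals $\bigcap_j\{f_j(v_{\pa(j)})=v_j\}$. On this event, induction along the causal order gives $W(q)\le v_i$ for every path $q$ starting at $i$. Weak monotonicity suffices for this because $v_0=1$. So inactive nodes always take the value $0$. A second induction now gives, for active $q$ starting at $i$,
\begin{equation}\label{eq:fact}
W(q)=v_i\quad\text{if no active pathway ending in $q$ belongs to }\Pi .
\end{equation}
Let $q$ be a path in $\G_m$ from $j\in N$ to $Y$, and let $i\in\pa(j)\setminus P_j$. Either $i$ is inactive, or no active pathway ends in $(i,q)$. In both cases $W(i,q)=v_i$. Hence $Y^\Pi=F(g)$.

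Since $E_m$ restricts each mechanism separately, the mechanisms remain independent given $E_m$. For $j\in N$, the restriction is $g_j(P_j)=1$. As $g_j(T)\le g_j(P_j)$, the conditional mean of $g_j(T)$ is $\mathbb E g_j(T)/\mathbb E g_j(P_j)$. Finally, $f_j$ is independent of $V_{\pa(j)}$, so consistency and positivity give $\mathbb E g_j(T)=\mu_j(T)$.
\end{proof}

Let $H$ be a Boolean array indexed by $s\in\prod_jP_j$, and let $g_j$ be a nonconstant monotone gate. Define an array with one coordinate fewer by
\[
(Q_j^{g_j}H)(s_{-j})=g_j\big(\{H(i,s_{-j})\}_{i\in P_j}\big).
\]

\begin{lemma}\label{lem:unf}
Relabel the nodes of $\G_m$ as $0,\dots,r$ in causal order, and put $H(s)=\one\{\rho(s)\notin\Pi\}$. For nonconstant monotone gates, $F(g)=Q_r^{g_r}\cdots Q_1^{g_1}H$.
\end{lemma}

\begin{proof}
Let $q_k(s)$ be the final segment of $\rho(s)$ that starts at its last node with index at most $k$. It depends only on $s_{k+1},\dots,s_r$. We show by induction that $Q_k^{g_k}\cdots Q_1^{g_1}H=W(q_k(s))$. For $k=0$ this is the definition of $H$.

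If $q_k(s)$ starts at $k$, then $q_{k-1}(s)=(s_k,q_k(s))$, and the induction step is \eqref{eq:rec}. Otherwise $q_{k-1}(s)=q_k(s)$ does not depend on $s_k$. The step then follows because a nonconstant monotone gate sends $(c,\dots,c)$ to $c$. Taking $k=r$ finishes the proof.
\end{proof}

\subsubsection{Mirrors and the order of the gates}

Call $h:\{0,1\}^d\to\{0,1\}$ \emph{determined} if, on every face of the cube and for every partition $(I,J)$ of the free coordinates of that face,
\[
\max_{s_I}\min_{s_J}h=\min_{s_J}\max_{s_I}h.
\]
Any other ordering of these maxima and minima gives a value between the two sides. For determined $h$, all orderings therefore agree. Call $h$ \emph{symmetric} on a face if it takes equal values at opposite vertices of that face.

The next lemma is Lawrence's characterization of lopsided sets \cite{law}. We include a proof for completeness. Commutation of maxima and minima is a known feature of these sets \cite{bcdk}; see also \cite{cmw} for related operators and \cite{cm} for general products.

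\begin{lemma}[Lawrence]\label{lem:law}
A function $h$ is determined if and only if there is no face on which it is symmetric and nonconstant.
\end{lemma}

\begin{proof}
Suppose $h$ is symmetric and nonconstant on a face, and restrict attention to that face. Choose a maximal set $J_0$ such that $h\equiv1$ on some subface with free coordinates $J_0$. Since $h$ is nonconstant, there is a coordinate $i\notin J_0$. By symmetry, $h\equiv1$ on the opposite subface, which has the other value of $s_i$. Put $J=J_0\cup\{i\}$, and let $I$ be the remaining coordinates. Then $\min_J\max_Ih=1$, while $\max_I\min_Jh=0$ by maximality. So $h$ is not determined.

For the converse, pass to a minimal face on which $h$ is not determined. It suffices to prove the following claim by induction on $d$.

\emph{Claim.} If $h$ is determined on every proper face, $\max_I\min_Jh=0$ and $\min_J\max_Ih=1$, then $h$ is symmetric on the whole cube.

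The hypotheses force $h$ to be nonconstant and $I,J$ to be nonempty, so the claim is vacuous for $d\le1$. We first show that $h_j=\min_{s_j}h$ is symmetric for each $j\in J$. If $J=\{j\}$, then $h_j\equiv0$. Otherwise, fixing $s_{J\setminus j}$ leaves a proper face, so
\[
\min_{J\setminus j}\max_I h_j=\min_J\max_Ih=1,\qquad \max_I\min_{J\setminus j}h_j=0.
\]
Also $h_j$ is determined on its proper faces, because all orderings agree on proper faces of $h$. By induction, $h_j$ is symmetric.

Now suppose $h(s)=1$ and $h(\bar s)=0$. For each $j\in J$, the function $h_j$ vanishes at $\bar s_{-j}$ and hence at $s_{-j}$. So flipping any one coordinate of $s$ in $J$ changes $h$ to $0$.

If $h(s_I,t)=1$ for some $t\ne s_J$, choose such a $t$ closest to $s_J$. Its distance from $s_J$ is at least two. On the face spanned by $s$ and $(s_I,t)$, the function $h$ equals $1$ exactly at these two opposite vertices. This face is proper, which contradicts the first paragraph. Hence $h(s_I,\bar s_J)=0$.

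The same argument applied to $(1-h,J,I,\bar s)$ in place of $(h,I,J,s)$ gives $h(s_I,\bar s_J)=1$. This contradiction proves the claim.
\end{proof}

Call an array \emph{mirror-free} if it is not symmetric and nonconstant on any box $\prod_jD_j$ with $|D_j|\in\{1,2\}$. The array in Lemma \ref{lem:unf} is mirror-free exactly when there is no mirror for $\Pi$. Call a gate, or its operator, \emph{elementary} if it is the minimum or maximum of one or two inputs.

\begin{lemma}\label{lem:com}
If $H$ is mirror-free and the $g_j$ are nonconstant monotone gates, then $Q_r^{g_r}\cdots Q_1^{g_1}H$ is unchanged by any permutation of the operators.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:law}, an array is mirror-free if and only if every string of elementary operators, one for each coordinate, gives a result independent of their order. In particular, elementary operators preserve mirror-freeness.

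\emph{Step 1: any two operators commute on a mirror-free array.} Fix all coordinates but two, obtaining a matrix $(z_{il})$. It has no $2\times2$ permutation submatrix, since that would be a mirror. Its rows are therefore nested, and after reordering rows and columns, $z_{il}$ is nondecreasing in both indices.

The nondecreasing Boolean vectors form a chain from $(0,\dots,0)$ to $(1,\dots,1)$. A nonconstant monotone gate changes value once along this chain, so on such vectors it returns one fixed coordinate. If the two gates return coordinates $i^*$ and $l^*$, then both orders give $z_{i^*l^*}$.

\emph{Step 2: every operator $Q=Q_j^{g_j}$ preserves mirror-freeness.} Let $B_1,\dots,B_k$ be elementary operators, one for each remaining coordinate. The arrays $H,\ B_1H,\ B_2B_1H,\dots$ are mirror-free. Applying Step 1 repeatedly gives
\[
B_k\cdots B_1QH=QB_k\cdots B_1H.
\]
For each fixed $s_j$, the entry of $B_k\cdots B_1H$ does not depend on the order of the $B$'s. The left side therefore does not depend on it either, so $QH$ is mirror-free.

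By Step 2, all intermediate arrays in any string of operators are mirror-free. By Step 1, we may then exchange any two adjacent operators.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Write $d_i$ for the gate that copies input $i$. Write $\wedge_T$ for the conjunction of the inputs in $T$, with $\wedge_\emptyset\equiv1$. On monotone gates, $F$ is nondecreasing in each gate, by induction in \eqref{eq:rec}.

\begin{proof}[Proof of (a)]
\emph{Step 1: with the other monotone gates fixed, $F$ is an affine function of the truth table of the monotone gate $g_j$.}

Suppose first that the other gates are nonconstant. By Lemmas \ref{lem:unf} and \ref{lem:com}, we may apply $Q_j$ last. So there is a Boolean vector $z$, depending only on the other gates, such that $F=g_j(z)$ for every nonconstant monotone $g_j$. If $F$ takes the same value at $g_j\equiv0$ and $g_j\equiv1$, then it is constant in $g_j$. Otherwise those values are $0$ and $1$, and $F=g_j(z)$ holds for the constant gates too. In both cases $F$ is affine.

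For general gates, go through the nodes $k\ne j$ in causal order. Substitute into $g_k$ the values of the nodes frozen so far, and freeze $k$ if the result is constant. If $Y$ is frozen, then $F$ does not depend on $g_j$. Otherwise, replace each unfrozen gate, including $g_j$, by its substituted version. These gates ignore the frozen nodes, so each frozen gate can be replaced by any nonconstant monotone gate without changing $F$. Substitution acts linearly on the table of $g_j$, so the previous case applies.

\emph{Step 2: the formula.} The zero gate and the conjunctions $\wedge_T$ are monotone, and they form an affine basis of the real-valued tables on $\{0,1\}^{P_j}$. Let $L$ be the function that is affine in each table separately and agrees with $F$ on these bases. Applying Step 1 to one gate at a time shows that $F=L$ on all monotone gates.

M\"obius inversion gives $g_j=\sum_T\hat g_j(T)\wedge_T$, where $\hat g_j(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g_j(U)$. On $E_m$ we have $\sum_T\hat g_j(T)=g_j(P_j)=1$, so this is an affine combination. Consequently
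\begin{equation}\label{eq:exp}
1-L(g)=\sum_{\mathbf T}\big\{1-F\big((\wedge_{T_j})_{j\in N}\big)\big\}\prod_{j\in N}\hat g_j(T_j).
\end{equation}
A circuit of conjunctions outputs $0$ exactly when $\G[\mathbf T]$ contains a pathway of $\Pi$. By Lemma \ref{lem:red}, the factors $\hat g_j(T_j)$ are independent given $E_m$ and have means $c_j(T_j)$. Taking expectations gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of (b)]
Lemma \ref{lem:red} and \eqref{eq:exp} remain valid, so it suffices to show that $F(g)=L(g)$ for weakly monotone gates.

If $0\in P_j$, write the argument of $g_j$ as $(a,z)$. Let $z^j$ be the value of $z$ when $A=0$ along every path. It depends only on the gates before $j$. Consider the evaluation of $g_j$ at a path $q$ in \eqref{eq:rec}. If $(0,q)\in\Pi$, closure under detours puts every pathway ending in $q$ in $\Pi$, and the argument is $(0,z^j)$. Otherwise $a=1$. So, for any gates, the entries $g_j(0,z)$ with $z\ne z^j$ are never read.

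Define
\[
\tilde g_j(1,z)=g_j(1,z),\qquad \tilde g_j(0,z)=g_j(0,z^j)\,\one(z\ge z^j),
\]
and put $\tilde g_j=g_j$ if $0\notin P_j$. Weak monotonicity of $g$ makes $\tilde g$ monotone. The gates $\tilde g$ give the same vectors $z^j$ as $g$, and $F(\tilde g)=F(g)$.

Fix $j$ with $0\in P_j$, and fix monotone gates $h_{>j}$ at the later nodes. The affine function $h_j\mapsto L(\tilde g_{<j},h_j,h_{>j})$ agrees with $F$ on monotone $h_j$. For every entry of the table, there are two monotone gates that differ in that entry alone. Hence the coefficient of each unread entry $h_j(0,z)$, $z\ne z^j$, is zero.

This coefficient is affine in each later table, and monotone gates affinely span all tables. It is therefore zero for arbitrary $h_{>j}$. Thus
\[
L(\tilde g_{<j},g_j,g_{>j})=L(\tilde g_{<j},\tilde g_j,g_{>j}).
\]
Applying this for each $j$ in turn gives $L(g)=L(\tilde g)=F(\tilde g)=F(g)$.
\end{proof}

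\begin{proof}[Proof of (c)]
We claim that there are a node $j$, parents $i\ne i'$ in $P_j$, and elementary gates at the other nodes such that, viewing $F$ as a function of the gate at $j$,
\begin{equation}\label{eq:def}
F(d_i\wedge d_{i'})+F(d_i\vee d_{i'})\ne F(d_i)+F(d_{i'}).
\end{equation}
Suppose not. Since $F$ is Boolean and nondecreasing, we then always have
\[
F(d_i\wedge d_{i'})=\min\{F(d_i),F(d_{i'})\},\qquad F(d_i\vee d_{i'})=\max\{F(d_i),F(d_{i'})\}.
\]
Take any box and any partition $(I,J)$ of its free coordinates. Put maximum gates on $I$, minimum gates on $J$, and copying gates at the remaining nodes. We may expand these gates in any order, and $F((d_{s_k})_k)=H(s)$. Therefore $\max_I\min_JH=F=\min_J\max_IH$. By Lemma \ref{lem:law} there is no mirror, a contradiction.

The two sides of \eqref{eq:def} are integers, so they differ by at least one. Use the gates just found as the mechanisms at the nodes of $N\setminus\{j\}$, ignoring parents outside $\G_m$. Put $f_k\equiv v_k$ at the mediators outside $N$, and let $A$ be a fair coin.

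In the first model, $f_j$ is uniform on $\{d_i,d_{i'}\}$. In the second, it is uniform on $\{d_i\wedge d_{i'},\,d_i\vee d_{i'}\}$. The two models have the same table $\theta$, and hence the same observed law. In both, $E_m$ is certain, and their values of $\psi_\Pi$ differ by at least $1/2$.

To obtain positivity, mix the law of every mechanism with the uniform law on all its monotone functions, giving the latter weight $\varepsilon$. The two tables still agree, and each value of $\psi_\Pi$ changes by $O(\varepsilon)$. This proves the first assertion.

For the second assertion, let $\Lambda$ be the product of the open simplices of laws on monotone mechanisms. Every monotone table with entries in $[0,1]$ is a mixture of the indicators of its level sets. So the linear map $\lambda\mapsto\theta$ sends $\Lambda$ onto the interior of the full-dimensional polytope of monotone tables.

The probability $P(E_m)$ depends only on $\theta$, while $R(\lambda)=P(Y^\Pi=0,E_m)$ is multilinear in $\lambda$. Let $\nu$ be the direction that adds equal mass to $d_i\wedge d_{i'}$ and $d_i\vee d_{i'}$ at node $j$ and removes that mass from $d_i$ and $d_{i'}$. Moving along $\nu$ preserves $\theta$.

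The derivative $\partial_\nu R$ is a polynomial. By \eqref{eq:def}, it is nonzero at a point of the closure of $\Lambda$, so its zero set in $\Lambda$ is null. By Fubini's theorem, for almost every $\theta$ the fibre over $\theta$ contains a point $\lambda$ with $\partial_\nu R(\lambda)\ne0$. For small $t>0$, the models $\lambda\pm t\nu$ have table $\theta$ and different values of $\psi_\Pi$.
\end{proof}

\subsubsection{Consequences}

\begin{proof}[Proof of Proposition \ref{prop:bub}]
Suppose there is a mirror. Let $j$ be the first node on whose switch $H$ depends, and fix the earlier switches, which are irrelevant. These choices form a tree rooted at $A$, so the two choices at $j$ give a bubble. By domination, we can label them $0$ and $1$ so that $H(0,t)\le H(1,t)$ for all settings $t$ of the later switches. Symmetry then gives
\[
H(0,t)\le H(1,t)=H(0,\bar t)\le H(1,\bar t)=H(0,t).
\]
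So $H$ does not depend on the switch at $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dec}]
For monotone gates, $F$ can only decrease when $\Pi$ grows. Hence $\psi^w_\rho=\psi_{\Pi_{\ge w(\rho)}}-\psi_{\Pi_{>w(\rho)}}$. The sum over $\rho$ telescopes to $\delta$, and subtracting two instances of \eqref{eq:main} gives the formula.

For $w(i\to j)=2^j$, pathways have distinct weights and detours increase weight, so Theorem \ref{thm:main}(b) applies. The outcomes are still ordered on $E_m$, because the monotone gates $\tilde g$ in its proof do not depend on $\Pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Since $Y^\Pi\le Y(1)$, the effect equals $\mathbb E\big[\sum_mP(E_m\mid X)\,\psi_\Pi(m,X)\big]$, and each $P(E_m\mid X)$ is identified. A mirror in any $\G_m$ extends to a mirror in $\G_{(1,\dots,1)}$ by giving each additional node a single parent. This proves sufficiency.

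For necessity, take the two models in the proof of Theorem \ref{thm:main}(c) with $m=(1,\dots,1)$. They have $P(E_m)=1-O(\varepsilon)$, so their average effects differ by at least $1/2-O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ord}]
Suppose (i) holds. The inequality $W(q)\le v_i$ and statement \eqref{eq:fact} hold as before. Let $q$ be a path in $\G^b_m$ from $j$ to $Y$, and let $i$ be an active parent of $j$ outside $\G_m^b$. Every active pathway ending in $(i,q)$ visits a non-binary mediator, so it is not in $\Pi$. Hence $W(i,q)=v_i$. Lemma \ref{lem:red} therefore holds for $\G_m^b$, and the proof of part (a) and the two-model construction in part (c) apply without change.

Suppose instead that an active pathway $\rho\in\Pi$ visits a node $j$ with $L_j\ge2$. Choose levels $0<\ell<\ell'$ with $v_j\in\{\ell,\ell'\}$. Make each mediator $k$ off $\rho$ constantly equal to $v_k$. Let each node $k\notin\{0,j\}$ on $\rho$ equal $v_k$ if its predecessor on $\rho$ is positive, and $0$ otherwise.

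At $j$, consider the pair of responses to a zero predecessor and a positive predecessor. Let this pair be uniform on $\{(0,\ell),(\ell,\ell')\}$ in one model and on $\{(0,\ell'),(\ell,\ell)\}$ in the other. Both models are monotone, and the marginal laws of the responses agree.

The event $E_m$ says that the second response is $v_j$, and it has probability $1/2$. Also, $Y^\Pi=0$ exactly when the first response is $0$. So $\psi_\Pi$ equals $1$ in one model and $0$ in the other. Mixing with the uniform law on monotone mechanisms restores positivity as before.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Proposition \ref{prop:est}]
Write $\hat\varphi=\varphi(O;\hat\eta)$ and $\varphi=\varphi(O;\eta)$, and condition on the training sample. Then $\mathbb E[\varphi\mid X]=\Psi(\mu)$ and
\begin{align*}
\mathbb E[\hat\varphi\mid X]-\Psi(\mu)
&=\big\{\Psi(\hat\mu)+\nabla\Psi(\hat\mu)^\top(\mu-\hat\mu)-\Psi(\mu)\big\}\\
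&\quad+\sum_{j,T}\frac{\partial\Psi}{\partial\mu_j(T)}(\hat\mu)\Big(\frac{e_j(T)}{\hat e_j(T)}-1\Big)\{\mu_j(T)-\hat\mu_j(T)\}.
\end{align*}
The first two derivatives of $\Psi$ are bounded on the convex region where all entries lie in $[0,1]$ and the denominators are bounded below. Taylor's theorem and the Cauchy--Schwarz inequality therefore give $\mathbb E[u(\hat\varphi-\varphi)]=o_p(n^{-1/2})$.

On the same region $\varphi$ is Lipschitz in $\eta(X)$, so $\|\hat\varphi-\varphi\|=o_p(1)$. Chebyshev's inequality gives $(\mathbb P_n-\mathbb E)[u(\hat\varphi-\varphi)]=o_p(n^{-1/2})$. Hence
\[
\hat\beta-\beta=(\mathbb P_nuu^\top)^{-1}\,\mathbb P_n[u(\varphi-u^\top\beta)]+o_p(n^{-1/2}).
\]
The summands are bounded and have mean zero, so the central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\end{document}
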